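# A Short Proof of the Oracle Property in High-Dimensional Varying Coefficient Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Lian (2010). It states that a double adaptive group Lasso penalty separates the zero, constant and varying coefficients of a high-dimensional model, and estimates them as if this structure were known. We give a short proof of the selection result, the convergence rates and the asymptotic normality. Two deterministic inequalities dispose of the penalty, and one expansion of ordinary least squares does the rest. No profiling or subdifferential calculus is needed. The theorem is false as printed, so we prove a corrected version and justify each correction by a counterexample. The number of relevant covariates may diverge, the total number may grow exponentially, and the noise needs only four moments.

**Keywords:** Adaptive group Lasso; B-splines; Oracle property; Series estimation; Semivarying coefficient models.

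## 1 Introduction

Suppose that the data follow the varying coefficient model (Hastie and Tibshirani, 1993)
$$Y_i=\sum_{j=1}^pX_{ij}\beta_{0j}(t_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $p$ may far exceed $n$. Most of the functions $\beta_{0j}$ vanish, some are nonzero constants, and the others vary with $t$. One wants to recover these three groups and to estimate the constants at the parametric rate.

In fixed dimension, spline estimation of (1) was studied by Huang, Wu and Zhou (2004), and estimation of the constants by Ahmad, Leelahanon and Li (2005). Wang, Li and Huang (2008) used a penalty to select variables, and Hu and Xia (2012) used one to detect constants. Lian (2010) treated both tasks in high dimension. The main result of that paper, Theorem 3, says that a doubly penalized spline estimator equals an oracle estimator with probability tending to one, and so inherits its rates and limit law. Later work covers longitudinal data (Cheng et al., 2014; Lu et al., 2026), generalized models (Li, Ke and Zhang, 2015) and additive models (Lian, Liang and Ruppert, 2015). These papers concern other estimators or models, and we know of no other proof of Lian's theorem.

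The original proof profiles out the spline coefficients by means of subgradients. It then splits the parametric covariates into three parts, bounds the empirical projections of each part, and verifies the KKT conditions for each of the three groups of coefficients. Our argument has three shorter steps. First, the penalty is Lipschitz on the true model, so it barely moves the least squares estimator. Second, in an orthonormal basis of the true model the constants are a *nonrandom* linear function of the coordinates, so one expansion gives both their rate and their limit law. Third, projecting onto the true model saves more in penalty than it can lose in fit, which gives selection and uniqueness in one inequality. We also prove the design bounds for which the original relies on Wang, Li and Huang (2008) and Huang, Horowitz and Wei (2010).

The printed statement has to be corrected before it can be proved. It omits the assumptions on the design that those bounds require, and we supply them as (a1)–(a3). It also overlooks two bias terms, which matter only when the number of varying coefficients diverges. Apart from these corrections we prove everything that the theorem asserts.

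The techniques have precedents. Certifying a restricted minimizer is the witness method of Wainwright (2009). Our projection inequality is a form of decomposability (Negahban et al., 2012), and Ke, Fan and Wu (2015) also compare a vector with its projection onto an oracle subspace. We normalize the series basis as Belloni et al. (2015) do. The product form of the approximation bias goes back to Donald and Newey (1994). The split of the second-order term into a diagonal part and a degenerate U-statistic appears in Chang, Kuchibhotla and Rinaldo (2023). Our contribution is the resulting proof, together with the corrections.

Section 2 defines the estimators and Section 3 states the results. Section 4 gives the counterexamples and Section 5 concludes. The proofs are in the Appendix.

## 2 Doubly penalized estimation

The observations are independent copies of $(x_1,\dots,x_p,t,\epsilon)$, with $t\in[0,1]$. The whole model may depend on $n$. The letter $C$ denotes positive constants that do not depend on $n$ or on any index. The first $p_1$ coefficients vary, the next $p_2$ are constants forming a vector $\beta_0^{(2)}$, and the others are zero. Put $s=p_1+p_2\ge1$. The vector $x=(x_1,\dots,x_s)^\top$ of relevant covariates splits accordingly into $x^{(1)}$ and $x^{(2)}$.

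Let $B=(B_1,\dots,B_K)^\top$ be the normalized B-spline basis of fixed order $d'$ with equally spaced knots. Let $Z_j$ be the $n\times K$ matrix with rows $X_{ij}B(t_i)^\top$, and let $Z=(Z_1,\dots,Z_p)$. The estimator minimizes, over $b=(b_1,\dots,b_p)\in\mathbb R^{pK}$,
$$Q(b)=\tfrac12\|Y-Zb\|^2+nJ(b),\qquad J(b)=\sum_{j=1}^p\big(\lambda_1w_{1j}\|b_j\|+\lambda_2w_{2j}\|b_j\|_c\big).\tag{2}$$
Here $\|\cdot\|$ is the Euclidean or operator norm, and $\|b_j\|_c$ is the distance from $b_j$ to the line spanned by $\mathbf 1=(1,\dots,1)^\top$. The regularization parameters and weights are nonnegative, so $J$ is a seminorm.

Since $\sum_kB_k=1$, the true structure corresponds to the subspace
$$M=\{b:\ b_j\in\mathbb R\mathbf 1\text{ for }p_1<j\le s,\quad b_j=0\text{ for }j>s\}.$$
The *constant part* of $b\in M$ is the vector $(\beta_j)_{p_1<j\le s}$ defined by $b_j=\beta_j\mathbf 1$. Lian's *regularized oracle estimator* is the minimizer $\hat b$ of $Q$ over $M$. We write $\hat\beta^{(2)}$ for its constant part, and $\hat\beta_j=B^\top\hat b_j$.

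## 3 Asymptotic results

Let $\mathcal G$ be the space of variables $\sum_{j\le p_1}x_jh_j(t)$ whose terms are square integrable. Let $g$ be the componentwise $L_2$ projection of $x^{(2)}$ onto $\mathcal G$, and put $v=x^{(2)}-g$ and $\Xi=E(vv^\top)$. Define
$$\Lambda=\lambda_1\Big(\sum_{j\le s}w_{1j}^2\Big)^{1/2}+\lambda_2\Big(\sum_{j\le p_1}w_{2j}^2\Big)^{1/2},\qquad r_n^2=\frac{Ks}n+\frac s{K^{2d}}+K\Lambda^2.$$
Call $h$ *$d$-smooth* if $|h^{(k)}(t)-h^{(k)}(t')|\le C|t-t'|^{d-k}$, where $k$ is the largest integer below $d$. The following are Lian's conditions, with the original numbering.

- **(c1)** $\max_jEx_j^4\le C$, and the eigenvalues of $E(xx^\top)$ lie in $[1/C,C]$.
- **(c2)** $\epsilon$ is independent of $(x_1,\dots,x_p,t)$, with $E\epsilon=0$, $E\epsilon^2=\sigma^2$ and $E\epsilon^4\le C$.
- **(c3)** The density of $t$ takes values in $[1/C,C]$.
- **(c4)** $\beta_{01},\dots,\beta_{0p_1}$ are $d$-smooth, where $1/2<d\le d'-2$.
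- **(c5)** $r_n\to0$.
- **(c6)** The eigenvalues of $\Xi$ lie in $[1/C,C]$.
- **(c7)** Each entry of $g$ equals $\sum_{j\le p_1}x_jh_j(t)$ with $d_g$-smooth $h_j$, where $1/2<d_g\le d'-2$.
- **(c8)** $Ks^2/n$, $s^2K^{-2d_g}$ and $\sqrt{ns}\,K^{-d-d_g}$ tend to zero.

We add three conditions on the design.

- **(a1)** The eigenvalues of $E(xx^\top\mid t)$ lie in $[1/C,C]$.
- **(a2)** One of the following holds:
  - (i) $\max_j|x_j|\le C$;
  - (ii) $K\log p=O(n)$, and $E\{\exp(y^2/C)\mid t\}\le2$ whenever $y$ is one of $x_1,\dots,x_p$ or $y=\theta^\top x$ with $\|\theta\|=1$.
- **(a3)** $Ks\log(Ks)/n\to0$.

For bounded covariates in fixed dimension, these are the usual assumptions behind the Gram matrix bound that Lian's proof quotes; see Huang, Wu and Zhou (2004). Case (i) of (a2) leaves $p$ unrestricted. Case (ii) includes the Gaussian design of Lian's simulations. The growth restrictions in (a2) and (a3) follow from $Ks^2\log(pK)/n\to0$, which Section 4 of that paper assumes when constructing the weights.

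Fix any $b^0\in M$ with constant part $\beta_0^{(2)}$ and with $\int(\beta_{0j}-B^\top b_j^0)^2\le CK^{-2d}$ for $j\le p_1$.

**Theorem 1** (Convergence rates). *Under (a1)–(a3) and (c1)–(c5),*
$$\|\hat b-b^0\|^2=O_p(Kr_n^2),\qquad\sum_{j\le p_1}\int(\hat\beta_j-\beta_{0j})^2=O_p(r_n^2).$$
*If (c6)–(c8) also hold, then with $\delta=p_1\sqrt{p_2}\,K^{-d-d_g}$,*
$$\|\hat\beta^{(2)}-\beta_0^{(2)}\|^2=O_p\big(s/n+K\Lambda^2+\delta^2\big).$$

The term $\delta^2$ is missing from the original statement. It is $o(s/n)$ if $p_1$ or $p_2$ is bounded, by (c8), and also if (c9) below holds. In general it cannot be removed.

For the limit law we use two more of Lian's conditions and one further correction.

- **(c9)** $sK^{-d}\to0$ and $\sqrt{ns^3}\,K^{-d-d_g}\to0$.
- **(c10)** $\sqrt{nKs}\,\Lambda\to0$.
- **(a4)** $(Ks^2/n)\,p_1K^{1-2d}\to0$.

Condition (a4) follows from (c8) and (c9) whenever $d\ge1$ or $p_1$ is bounded.

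**Theorem 2** (Asymptotic normality). *Assume (a1)–(a4) and (c1)–(c10). Let $A_n$ be a nonrandom $m\times p_2$ matrix of fixed rank $m$, and let $\Sigma_n=A_n\Xi^{-1}A_n^\top$. Then*
$$\sqrt n\,\Sigma_n^{-1/2}A_n(\hat\beta^{(2)}-\beta_0^{(2)})\xrightarrow{d}\mathcal N(0,\sigma^2I_m).$$
*Condition (c10) may be weakened to $\sqrt{nK}\Lambda\to0$.*

Selection requires large weights in the directions that leave $M$. Put $\tau_n=\sqrt{n/K}\,\{\sqrt{\log(pK)}+\sqrt n\,r_n\}$. In this notation Lian's two conditions are:

- **(c11)** $\tau_n=o(n\lambda_2\min_{j>p_1}w_{2j})$.
- **(c12)** $\tau_n=o(n\lambda_1\min_{j>s}w_{1j})$.

**Theorem 3** (Oracle property). *Under (a1)–(a3), (c1)–(c5), (c11) and (c12), with probability tending to one, $\hat b$ is the unique minimizer of $Q$ over $\mathbb R^{pK}$. Hence the minimizer of (2) satisfies the conclusions of Theorems 1 and 2 under their respective conditions.*

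Every step of the proofs that involves the penalty is deterministic. The weights and regularization parameters may therefore depend on the data, provided the conditions on them hold in probability.

## 4 Counterexamples to the uncorrected statement

We show that none of the five corrections can simply be deleted. We do not claim that (a1)–(a3) are the weakest possible assumptions. The proofs of Theorems 1–3 do not use this section.

Throughout, $t$ is uniform, $\epsilon\sim\mathcal N(0,1)$ and $d'=4$. The weights entering $\Lambda$ are zero, and the others satisfy (c11) and (c12). A *sign* is a variable uniform on $\{-1,1\}$, and the basic variables in each example are independent. Examples 1–3 modify the base model
$$p_1=p_2=1,\quad x_1=1,\quad x_2\text{ a sign},\quad\beta_{01}(t)=t,\quad d=d_g=1,\quad K\asymp n^{1/3},$$
and each of them satisfies (c1)–(c12).

**Example 1** (without (a1)). Take $x_1=1\{t\le1/2\}$. Changing $\beta_{01}$ on $(1/2,1]$ does not change the data, so no estimator is consistent for both choices.

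**Example 2** (without (a2)). Add $n^5$ irrelevant covariates, each equal to $\pm n$ with total probability $n^{-4}$ and to zero otherwise. Their fourth moments equal 1. Since $\tau_n\asymp\sqrt n$, we may set all the remaining $n\lambda_1w_{1j}$ and $n\lambda_2w_{2j}$ equal to $n^{2/3}$.

The oracle residual $e=Y-Z\hat b$ satisfies $\|e\|^2/n\to1$ in probability, so with probability tending to one some $|e_i|\ge1/2$. Except on an event of probability at most $n\exp(-n/2)$, for every $i$ there is an irrelevant column $j$ whose only nonzero entry is in row $i$. For such a pair,
$$\|Z_j^\top e\|=n|e_i|\,\|B(t_i)\|\ge n/4>2n^{2/3}$$
when $n$ is large. Moving $b_j$ slightly in the direction $Z_j^\top e$ lowers $Q$. Thus the selection claim itself fails, even with polynomial $p$.

**Example 3** (without (a3)). Take $K\asymp n/\sqrt{\log n}$ and group the knot intervals into disjoint blocks of four. Each block contains no $t_i$ with probability $\exp\{-O(\sqrt{\log n})\}$, and these events are pairwise negatively correlated. By Chebyshev's inequality some block is empty with probability tending to one. A column of $Z_1$ then vanishes, so there are minimizers arbitrarily far from $b^0$.

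For the last two examples, fix a 1-periodic trigonometric polynomial $\varphi$ that is orthogonal to all cubics on $[0,1]$ and has $\int_0^1\varphi^2=1$. There are $K-3$ knot intervals, so $\phi(t)=\varphi((K-3)t)$ is orthogonal to every spline. Let $p_1=q$ be odd. Give every varying coefficient the value $t+K^{-d}\phi(t)$, which is $d$-smooth for $d\le1$. Let $\xi$ and $\xi'$ be vectors of $q$ signs, and put $W=\sum_j\xi_j$. Both examples satisfy (a1)–(a3), and their conclusions are verified at the end of the Appendix.

**Example 4** (without $\delta^2$). Take $d=d_g=1$, $K\asymp n^{1/3}$, $p_2=q\asymp n^{2/9}$, and
$$x^{(1)}=\xi,\qquad x^{(2)}=\xi'+K^{-1}\phi(t)W\mathbf 1.$$
Conditions (c1)–(c8) hold. However, $\|\hat\beta^{(2)}-\beta_0^{(2)}\|^2$ has exact order $\delta^2\asymp n^{-2/3}$, whereas $s/n\asymp n^{-7/9}$.

**Example 5** (without (a4)). Take $d=2/3$, $d_g=2$, $K\asymp n^{3/7}$, $q\asymp n^{1/4}$ and $p_2=1$. Let $\nu$ equal $-1$ or $2$ with probabilities $2/3$ and $1/3$, and put
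$$x^{(1)}=\nu\xi,\qquad x^{(2)}=\operatorname{sign}\{\phi(t)W\}.$$
Conditions (c1)–(c12) hold, but $\sqrt n(\hat\beta^{(2)}-\beta_0^{(2)})\to-\infty$ in probability.

## 5 Conclusion

The oracle property of the double penalty reduces to the behavior of least squares on the true model. The proof uses only that $J$ is a seminorm, that $J(b)\le\Lambda\|b\|$ on $M$, and the projection inequality (11). It therefore applies to any other penalty with these properties. We have not treated the separate results of Lian (2010) on the BIC criterion and the initial estimator.

## Appendix

We use the following standard properties of B-splines (de Boor, 2001; DeVore and Lorentz, 1993).

- The $B_k$ are nonnegative, sum to one, and have supports of length at most $C/K$. Moreover $B_kB_l=0$ for $|k-l|\ge d'$.
- $\int(B^\top\theta)^2\asymp\|\theta\|^2/K$ uniformly in $\theta$.
- If $d\le d'$, a $d$-smooth function is uniformly within $CK^{-d}$ of a spline.

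For $f=x^\top h(t)$ with square integrable $h$,
$$Ef^2\asymp\int\|h\|^2,\qquad E(\|x\|^{2k}f^2)\le Cs^kEf^2\quad(k=1,2).\tag{3}$$
The first relation follows from (a1) and (c3). The second is immediate for bounded covariates. In case (ii) of (a2), apply the Cauchy–Schwarz inequality given $t$, using $E(\|x\|^{4k}\mid t)\le Cs^{2k}$ and $E(f^4\mid t)\le C\|h(t)\|^4$.

Put $N=Ks$ and $\alpha=\sqrt{p_1}K^{-d}$. Let $f_0=\sum_jx_j\beta_{0j}(t)$, and for $b\in M$ let $f_b=\sum_jx_jB(t)^\top b_j$. By (3), $Ef_b^2\asymp\|b\|^2/K$ and $E(f_0-f_{b^0})^2\le C\alpha^2$.

Let the vector $\zeta$ list a basis of $\{f_b:b\in M\}$ with $E\zeta\zeta^\top=I$. It has at most $N$ entries. Since $f_b^2\le\|x\|^2\|b\|^2$, we have pointwise
$$\|\zeta\|^2=\max\{f_b^2:Ef_b^2=1\}\le CK\|x\|^2.$$
Hence, for $f$ as in (3) and nonrandom $\theta$,
$$E(\|\zeta\|^{2k}f^2)\le CN^kEf^2\quad(k=1,2),\qquad E\|(\zeta\zeta^\top-I)\theta\|^2\le CN\|\theta\|^2.\tag{4}$$
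The second bound follows from the first with $f=\zeta^\top\theta$.

Write $\mathbb E_n$ for the sample mean, and put $S=\mathbb E_n\zeta\zeta^\top$ and $\Delta=S-I$. We work on the event $S\succeq I/4$. It depends only on the design, and its probability tends to one by Lemma 1 below. On this event
$$\|Zb\|^2\ge\frac n{CK}\|b\|^2\qquad(b\in M),\tag{5}$$
so $\hat b$ exists and is unique. Finally, let $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_n)^\top$ and $\mathbf f=Y-\boldsymbol\epsilon$.

***Proof of Theorem 1.*** Let $\bar b$ minimize $\|Y-Zb\|$ over $M$, and let $\bar\beta$ be its constant part. On $M$ we have $J(b)\le\Lambda\|b\|$. By Pythagoras' theorem and $Q(\hat b)\le Q(\bar b)$,
$$\tfrac12\|Z(\hat b-\bar b)\|^2\le n\{J(\bar b)-J(\hat b)\}\le n\Lambda\|\hat b-\bar b\|.$$
Together with (5) this gives
$$\|Z(\hat b-\bar b)\|\le C\sqrt{nK}\Lambda,\qquad\|\hat\beta^{(2)}-\bar\beta\|\le K^{-1/2}\|\hat b-\bar b\|\le C\sqrt K\Lambda.\tag{6}$$
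If $P$ is the orthogonal projection onto $ZM$, then $\|Z\bar b-\mathbf f\|^2\le\|P\boldsymbol\epsilon\|^2+\|Zb^0-\mathbf f\|^2$. The right side has mean at most $\sigma^2N+Cn\alpha^2$. Therefore
$$\|Z\hat b-\mathbf f\|+\|Zb^0-\mathbf f\|=O_p(\sqrt n\,r_n).\tag{7}$$
The first rate follows from (5) and (7), and the second from the norm equivalence for splines.

We turn to the constants. Let $\Pi$ be the $L_2$ projection onto the span of the variables $x_jB_k(t)$ with $j\le p_1$, which is a subspace of $\mathcal G$. Put
$$\rho=g-\Pi g,\qquad v_K=x^{(2)}-\Pi x^{(2)}=v+\rho,\qquad\Xi_K=Ev_Kv_K^\top=\Xi+E\rho\rho^\top.$$
By (3), (c7) and (c8), $E\|\rho\|^2\le Cp_1p_2K^{-2d_g}\to0$. Hence $\|\Xi_K^{-1}-\Xi^{-1}\|\to0$ by (c6).

The entries of $v_K$ lie in the span of $\zeta$. So $\Xi_K^{-1}v_K=\Gamma\zeta$ for a nonrandom matrix $\Gamma$, and $\Gamma\Gamma^\top=\Xi_K^{-1}$. Since $v_K$ is orthogonal to the range of $\Pi$, the constant part of any $b\in M$ with $f_b=\zeta^\top\gamma$ is
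$$\Xi_K^{-1}E(v_Kf_b)=\Gamma\gamma.\tag{8}$$

Write $f_0=\zeta^\top\gamma^*+a$ with $\gamma^*=E(\zeta f_0)$. Then $E(\zeta a)=0$, $Ea^2\le C\alpha^2$, and $a$ has the form required in (3) and (4). Put $u=\mathbb E_n(\zeta a)$. The least squares fit has coordinates $\gamma^*+S^{-1}\{\mathbb E_n(\zeta\epsilon)+u\}$. Using (8) and $S^{-1}=I-S^{-1}\Delta$, we obtain
$$\bar\beta-\beta_0^{(2)}=\Gamma S^{-1}\mathbb E_n(\zeta\epsilon)+\underbrace{(\Gamma\gamma^*-\beta_0^{(2)})}_{R_1}+\underbrace{\Gamma u}_{R_2}-\underbrace{\Gamma S^{-1}\Delta u}_{R_3}.\tag{9}$$

*The term $R_1$.* By (8), $R_1=\Xi_K^{-1}E\{v_K(f_0-f_{b^0})\}$. As $f_0-f_{b^0}\in\mathcal G$, we may replace $v_K$ by $\rho$. The Cauchy–Schwarz inequality gives $\|R_1\|\le C\delta$.

*The term $R_2$.* Since $E(v_Ka)=0$, we have $R_2=\Xi_K^{-1}(\mathbb E_n-E)(va+\rho a)$. Explicitly,
$$g=E(x^{(2)}x^{(1)\top}\mid t)\,E(x^{(1)}x^{(1)\top}\mid t)^{-1}x^{(1)},$$
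so $\|v\|\le C\|x\|$ by (a1). Thus $E\|va\|^2\le Cs\alpha^2$ by (3), while $E\|\rho a\|\le C\delta$. Hence $\|R_2\|=O_p(\alpha\sqrt{s/n}+\delta)$.

*The term $R_3$.* With $y=(\|\zeta\|^2-1)a$ and $\psi_{il}=(\zeta_i\zeta_i^\top-I)\zeta_la_l$,
$$\Delta u=n^{-1}\mathbb E_n(\zeta y)+n^{-2}\sum_{i\ne l}\psi_{il}.$$
Bessel's inequality in $\mathbb R^n$ and (4) give $\|S^{-1/2}\mathbb E_n(\zeta y)\|^2\le\mathbb E_ny^2=O_p(N^2\alpha^2)$. Each $\psi_{il}$ has mean zero given either of its two observations, so terms with different index sets $\{i,l\}$ are uncorrelated. The second part therefore has mean square at most
$$2n^{-2}E\|\psi_{12}\|^2\le Cn^{-2}N\,E\|\zeta a\|^2\le CN^2\alpha^2/n^2,$$
by (4). Hence $\|S^{-1}\Delta u\|$ and $\|R_3\|$ are $O_p(N\alpha/n)$.

Combining these bounds with (6),
$$\big\|\hat\beta^{(2)}-\beta_0^{(2)}-\Gamma S^{-1}\mathbb E_n(\zeta\epsilon)\big\|=O_p\big(\delta+\alpha\sqrt{s/n}+N\alpha/n+\sqrt K\Lambda\big).\tag{10}$$
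Given the design, $\Gamma S^{-1}\mathbb E_n(\zeta\epsilon)$ has mean square $\sigma^2\operatorname{tr}(\Gamma S^{-1}\Gamma^\top)/n\le Cs/n$. Also $\alpha\to0$, and $(N\alpha/n)^2\le(s/n)(Ks^2/n)K^{1-2d}=o(s/n)$. This proves the last rate. $\square$

***Proof of Theorem 2.*** By (c9), (a4) and $\sqrt{nK}\Lambda\to0$, the right side of (10) is $o_p(n^{-1/2})$. Fix a unit vector $z\in\mathbb R^m$ and put $\theta=\Gamma^\top A_n^\top\Sigma_n^{-1/2}z$. Then $\|\theta\|\to1$, by (c6) and $\|\Gamma\Gamma^\top-\Xi^{-1}\|\to0$. By the Cramér–Wold device it suffices to find the limit of $\sqrt n\,\theta^\top S^{-1}\mathbb E_n(\zeta\epsilon)$.

Replacing $S^{-1}$ by $I$ causes an error whose mean square given the design is
$$\sigma^2\theta^\top\Delta S^{-1}\Delta\theta\le4\sigma^2\|\Delta\theta\|^2=O_p(N/n)=o_p(1),$$
by (4). What remains is $n^{-1/2}\sum_i\theta^\top\zeta_i\epsilon_i$, a sum of i.i.d. centered terms with total variance $\sigma^2\|\theta\|^2\to\sigma^2$. Lyapunov's condition holds because $E(\theta^\top\zeta\epsilon)^4/n\le CN/n\to0$, again by (4). $\square$

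***Proof of Theorem 3.*** Let $e=Y-Z\hat b$. Let $\mu$ be the smallest of the numbers $\lambda_2w_{2j}$ for $p_1<j\le s$ and $\lambda_1w_{1j}$ for $j>s$. By Lemma 2 below, (7) and $\tau_n\ge\sqrt n$,
$$\max_j\|Z_j^\top e\|\le\max_j\|Z_j^\top\boldsymbol\epsilon\|+\max_j\|Z_j\|\,\|\mathbf f-Z\hat b\|=O_p(\tau_n).$$
By (c11) and (c12), this maximum is less than $n\mu$ with probability tending to one.

Write an arbitrary $b$ as $b'+\eta$, with $b'\in M$ and $\eta\perp M$. The projection onto $M$ keeps the blocks $j\le p_1$, averages the entries of each block with $p_1<j\le s$, and deletes the others. It increases no term of $J$. It removes $\|b_j\|_c=\|\eta_j\|$ in the second group and $\|b_j\|=\|\eta_j\|$ in the third. Hence
$$J(b)\ge J(b')+\mu\sum_{j>p_1}\|\eta_j\|.\tag{11}$$
The one-sided derivative of $Q$ at $\hat b$ towards $b'$ is nonnegative. As $J$ is convex, this gives $n\{J(b')-J(\hat b)\}\ge e^\top Z(b'-\hat b)$. Therefore
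$$\begin{aligned}Q(b)-Q(\hat b)&=\tfrac12\|Z(b-\hat b)\|^2-e^\top Z(b-\hat b)+n\{J(b)-J(\hat b)\}\\&\ge\tfrac12\|Z(b-\hat b)\|^2+\sum_{j>p_1}\big(n\mu-\|Z_j^\top e\|\big)\|\eta_j\|.\end{aligned}$$
The last expression is positive if $\eta\ne0$. If $\eta=0$, it is positive by (5) unless $b=\hat b$. $\square$

It remains to prove the two design bounds. In both lemmas we assume (a1)–(a3), (c2) and (c3).

**Lemma 1.** $\Pr(S\succeq I/4)\to1$.

*Proof.* We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). If $G_i$ are independent positive semidefinite $D\times D$ matrices with $\|G_i\|\le L$ and $\sum_iEG_i\succeq\omega I$, then
$$\Pr\Big\{\lambda_{\min}\Big(\sum_iG_i\Big)\le\omega/2\Big\}\le D\exp\{-\omega/(8L)\}.$$
Take $G_i=\zeta_i\zeta_i^\top1\{\|\zeta_i\|^2\le L\}$, where $L$ is a large constant multiple of $N$. By (4), $I-EG_i\preceq E(\|\zeta\|^2\zeta\zeta^\top)/L\preceq I/2$, so we may take $\omega=n/2$. Since $nS\succeq\sum_iG_i$, the failure probability is at most $N\exp\{-n/(CN)\}$. This tends to zero by (a3). $\square$

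**Lemma 2.** $\max_j\|Z_j\|^2=O_p(n/K)$ *and* $\max_j\|Z_j^\top\boldsymbol\epsilon\|^2=O_p\{n+(n/K)\log p\}$.

*Proof.* We twice use the bound $E\max_lU_l\le\log\sum_lE\exp(U_l)$, which follows from Jensen's inequality.

Let $H=\max_{j,k}\sum_iB_k(t_i)X_{ij}^2$. Since $(B^\top\theta)^2\le\sum_kB_k\theta_k^2$, we have $\|Z_j\|^2\le H$. In both cases of (a2), $E\{\exp(x_j^2/C)\mid t\}\le2$. Hence
$$E\exp\{B_k(t)x_j^2/C\}\le E\,2^{B_k(t)}\le1+EB_k(t)\le1+C/K.$$
This gives $EH\le C\{n/K+\log(pK)\}$. In the bounded case we first replace $X_{ij}^2$ by its bound, and $p$ drops out. In either case $EH=O(n/K)$ by (a2) and (a3), which proves the first claim.

For the second, let $\pi_i$ be independent signs, independent of the data. Put
$$V_k=\sum_iB_k(t_i)\epsilon_i^2,\qquad U_{jk}=\Big(\sum_i\pi_iX_{ij}B_k(t_i)\epsilon_i\Big)^2\Big/V_k,$$
with $0/0=0$. For independent centered random vectors $y_i$ and any norm, $E\|\sum y_i\|^2\le4E\|\sum\pi_iy_i\|^2$ (Ledoux and Talagrand, 1991, Lemma 6.3). So it suffices to bound the mean of $\max_j\sum_kU_{jk}V_k$ given the design. By the Cauchy–Schwarz inequality, $U_{jk}\le H$. Choosing $L\asymp n/K$ with $L\ge\max_kEV_k$, we get
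$$\max_j\sum_kU_{jk}V_k\le2L\max_j\sum_kU_{jk}+H\sum_k(V_k-2L)_+.\tag{12}$$

Since $(y-L)_+\le y^2/(4L)$, condition (c2) gives $E(V_k-2L)_+\le\operatorname{Var}(V_k)/(4L)\le C$. The last term of (12) thus has conditional mean $H\cdot O_p(K)=O_p(n)$.

For the other term, condition on all the $t_i$ and $\epsilon_i$. If $y_i$ are independent and centered with $E\exp(y_i^2/C)\le2$, and $\sum c_i^2\le1$, then $\sum c_iy_i$ satisfies the same bound with a larger constant (Vershynin, 2018, Proposition 2.6.1). Taking $y_i=\pi_iX_{ij}$ gives $E\exp(U_{jk}/C)\le2$. For fixed $j$, the $U_{jk}$ with $k$ in one residue class modulo $d'$ involve disjoint sets of observations, so they are independent. Hölder's inequality over the $d'$ classes yields
$$E\exp\Big\{\sum_kU_{jk}/(Cd')\Big\}\le2^{K/d'}.$$
Hence $E\max_j\sum_kU_{jk}\le C(K+\log p)$. Substituting in (12) and applying Markov's inequality completes the proof. $\square$

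***Verification of Example 4.*** Here $\hat b=\bar b$. The eigenvalues in (a1) tend to one because $q/K\to0$. Choose $b^0$ so that $B^\top b_j^0=t$ for $j\le q$. Then $f_0-f_{b^0}=K^{-1}\phi W$ and $\rho=g=K^{-1}\phi W\mathbf 1$. So $R_1=qK^{-2}\Xi_K^{-1}\mathbf 1$, whose norm has order $\delta$.

Since $\|v_K\|^2\le Cs$, the centered average $R_2=\Xi_K^{-1}\mathbb E_n(v_Ka)$ is $O_p(\alpha\sqrt{s/n})$. The remaining terms of (9) were shown to be $O_p(\sqrt{s/n})$. As $\sqrt{s/n}=o(\delta)$, the term $R_1$ dominates. $\square$

***Verification of Example 5.*** Again $\hat b=\bar b$. We have $E\nu=0$ and $E\nu^2=E\nu^3=2$. It follows that $g=0$, $\Xi=\Xi_K=1$ and $a=K^{-d}\phi\nu W$. Also
$$\|\zeta\|^2=1+\tfrac12q\nu^2\kappa(t),\qquad\kappa(t)=B(t)^\top\Big(\int BB^\top\Big)^{-1}B(t)\asymp K.$$
Put $\theta=\Gamma^\top$, so that $\theta^\top\zeta=v=\pm1$. In (9), $R_1=0$, while the noise term and $R_2$ are $O_p(n^{-1/2})$. Moreover,
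$$R_3=n^{-1}\mathbb E_n(vy)+n^{-2}\sum_{i\ne l}\theta^\top\psi_{il}-(\Delta\theta)^\top S^{-1}\Delta u.$$
Since $v^2=1$, we have $E(\theta^\top\psi_{12})^2\le E\|\zeta a\|^2\le CN\alpha^2$, so the second term is $O_p(\sqrt N\alpha/n)$. The third is $O_p(\sqrt{N/n}\cdot N\alpha/n)$. In the first, $\mathbb E_n(vy)=E(vy)+O_p(N\alpha/\sqrt n)$, and
$$E(vy)=qK^{-d}\,E(\kappa|\phi|)\,E|W|\asymp N\alpha.$$
Thus, with probability tending to one, $\sqrt n(\hat\beta^{(2)}-\beta_0^{(2)})$ is negative and of order $N\alpha/\sqrt n\asymp n^{1/56}$. $\square$

## References

Ahmad, I., Leelahanon, S. and Li, Q. (2005). Efficient estimation of a semiparametric partially linear varying coefficient model. *Ann. Statist.* 33, 258–283.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series: pointwise and uniform results. *J. Econometrics* 186, 345–366.

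Chang, W., Kuchibhotla, A. K. and Rinaldo, A. (2023). Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.

Cheng, M.-Y., Honda, T., Li, J. and Peng, H. (2014). Nonparametric independence screening and structure identification for ultra-high dimensional longitudinal data. *Ann. Statist.* 42, 1819–1849.

de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *J. Multivariate Anal.* 50, 30–40.

Hastie, T. and Tibshirani, R. (1993). Varying-coefficient models. *J. Roy. Statist. Soc. B* 55, 757–796.

Hu, T. and Xia, Y. (2012). Adaptive semi-varying coefficient model selection. *Statist. Sinica* 22, 575–599.

Huang, J., Horowitz, J. L. and Wei, F. (2010). Variable selection in nonparametric additive models. *Ann. Statist.* 38, 2282–2313.

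Huang, J. Z., Wu, C. O. and Zhou, L. (2004). Polynomial spline estimation and inference for varying coefficient models with longitudinal data. *Statist. Sinica* 14, 763–788.

Ke, Z. T., Fan, J. and Wu, Y. (2015). Homogeneity pursuit. *J. Amer. Statist. Assoc.* 110, 175–194.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, D., Ke, Y. and Zhang, W. (2015). Model selection and structure specification in ultra-high dimensional generalised semi-varying coefficient models. *Ann. Statist.* 43, 2676–2705.

Lian, H. (2010). Flexible shrinkage estimation in high-dimensional varying coefficient models. arXiv:1008.2271.

Lian, H., Liang, H. and Ruppert, D. (2015). Separation of covariates into nonparametric and parametric parts in high-dimensional partially linear additive models. *Statist. Sinica* 25, 591–607.

Lu, Y., Zhang, T., Wang, Y. and Ran, M. (2026). Group-sparse smoothing for longitudinal models with time-varying coefficients. arXiv:2603.07656.

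Negahban, S., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* 27, 538–557.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55, 2183–2202.

Wang, L., Li, H. and Huang, J. Z. (2008). Variable selection in nonparametric varying-coefficient models for analysis of repeated measurements. *J. Amer. Statist. Assoc.* 103, 1556–1569.
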